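# Covering Linear Orders with DNNFs: Subset Dynamic Programming Is Optimal up to a Polynomial Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** A DNNF circuit over the pairwise comparisons of $n$ candidates *covers* a set $D$ of linear orders if it accepts every order in $D$ and accepts only linear orders. We show that for every $D$, a dynamic program that splits sets of candidates in two gives a cover whose size is optimal up to a factor $n^{O(1)}$. A greedy algorithm finds such a cover from a list of $D$.

As a consequence we determine, up to a factor $n^{O(1)}$, the size of the smallest DNNF circuit that expresses exactly all linear orders, the linear extensions of any partial order, the orders that are single-peaked on any connected graph, or the top-$k$ orders. The last result answers a question of De Haan. For classes of orders along an axis that are closed under deleting and cloning candidates, polynomial-size covers exist if and only if a width parameter is bounded.

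## 1 Introduction

This paper asks which sets of linear preferences can be represented by small circuits in *Decomposable Negation Normal Form* (DNNF) [7], when there is one variable for each pair of candidates. De Haan [13] showed that the set of all linear orders over $n$ candidates needs size $2^{\Omega(n)}$, and gave a circuit of size $2^{O(n)}$ based on dynamic programming over subsets. That leaves open whether a cleverer circuit could do better, either for all orders or for the restricted domains used in social choice.

We show that the possible gain is at most a polynomial factor in $n$. Take any DNNF circuit of size $s$ whose models are linear orders. There is a set of $O(n^2s)$ of its models whose intervals suffice to assemble every other model by repeated concatenation. The resulting dynamic program is a DNNF circuit of size $O(n^7s)$. It accepts all the original models, and possibly further linear orders.

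The motivation comes from judgment aggregation, where Kemeny's rule can be computed in time polynomial in the size of a DNNF constraint [12]. Optimizing over a cover of a domain $D$ returns a ranking that is at least as good as every ranking in $D$. Our theorem gives the cost of this approach for every $D$, up to a factor $n^{O(1)}$.

Three groups of earlier results are closest to ours.

1. The lower bound in [13] is $2^{n/5200}$. Maksimenko [19] and Kaibel and Weltge [17] give a lower bound of $1.5^{\lfloor n/2\rfloor}$ for extended formulations of the linear ordering polytope. This transfers to DNNF circuits, up to a polynomial factor, by the usual translation of dynamic programs into linear programs [20].
2. Exponential lower bounds are known for context-free grammars that generate all permutations [10, 11], and grammars have been used to search large sets of permutations [3, 22]. DNNF circuits are more flexible, since a conjunction may divide the *pairs* of candidates in any way.
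3. Berkholz, Mengel and Wilhelm [1] classify the constraint languages whose instances compile into polynomial-size DNNF circuits. Their classification concerns languages rather than individual sets of orders.

We go beyond these results in three ways.

- **(A)** We characterize the size of the smallest cover of every single domain, up to a factor $n^{O(1)}$ (Theorem 4), and compute such a cover (Proposition 7).
- **(B)** We show that the standard dynamic program over prefixes [14, 21] is optimal, among DNNF circuits and up to such a factor, for every antimatroid (Theorem 9). This includes all precedence constraints, and gives $2^n$ for the set of all orders. We also settle the question on top-$k$ orders from [13] (Theorem 11).
- **(C)** For classes along an axis that are closed under deletion and cloning, we locate the boundary of polynomial size (Theorem 12).

The proof uses the rectangles defined by the nodes of a circuit [4]. It also uses the symmetry between linear orders and cyclic orders with one extra element, known from the linear ordering polytope [2]. Lemmas 5 and 6 are related to the description of disjoint unions of inversion sets by Katthän [18] and Dewji et al. [8]. We prove what we need directly.

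## 2 Preliminaries

### 2.1 Linear Orders and Domains

Let $V$ be a set of $n\ge2$ candidates. There is one propositional variable for each unordered pair of candidates. The literal $x_{u,v}$ says that $u$ precedes $v$, and $x_{v,u}$ is its negation. We identify a linear order with the corresponding truth assignment. A *domain* is a nonempty set of linear orders on $V$. An *interval* of an order is a nonempty set of consecutive candidates.

### 2.2 DNNF Circuits

A DNNF circuit is a rooted directed acyclic graph whose leaves are literals or constants and whose other nodes are labelled $\wedge$ or $\vee$. We write $\mathsf{Var}(g)$ for the set of variables below a node $g$. The children of each $\wedge$-node must have pairwise disjoint sets of variables. The size of a circuit is its number of nodes plus its number of edges. The set $\mathsf{Mod}(C)$ consists of the assignments to all $\binom n2$ variables that satisfy $C$.

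**Definition 1.** A DNNF circuit $C$ *covers* a domain $D$ if $D\subseteq\mathsf{Mod}(C)$ and every model of $C$ is a linear order. It *expresses* $D$ if $\mathsf{Mod}(C)=D$. We write $\mathsf{dnnf}(D)$ for the least size of a cover of $D$.

A lower bound for covers also holds for circuits that express $D$. Exact expression of arbitrary domains is as general as the DNNF size of arbitrary Boolean functions, since any function can be encoded by swapping disjoint pairs of adjacent candidates. This is why the general theorem concerns covers.

### 2.3 Splits

A *split* is an unordered pair $\{J,K\}$ of disjoint nonempty sets of candidates. It is a split *of* an order $\pi$ if $J$, $K$ and $J\cup K$ are intervals of $\pi$. Each order has $\binom{n+1}{3}$ splits.

A *parse tree* of $\pi$ is a binary tree of intervals with root $V$ and singletons as leaves. The two children of each internal node $I$ form a split of $\pi$ with union $I$. A set $\mathcal P$ of splits *parses* $\pi$ if some parse tree of $\pi$ uses only splits in $\mathcal P$. We write $\mathsf{split}(D)$ for the least size of a set that parses every order in $D$.

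**Observation 2.** *For every nonempty set $\mathcal P$ of splits there is a DNNF circuit of size $O(n^2|\mathcal P|)$ whose models are the orders parsed by $\mathcal P$.*

*Proof.* Let $C_{\{v\}}=\top$. For $I=V$, and for each other set $I$ with $|I|\geq 2$ that is a side or the union of a split in $\mathcal P$, let
$$C_I=\bigvee_{\{J,K\}\in\mathcal P,\ J\cup K=I}\ C_J\wedge C_K\wedge\Big(\bigwedge_{j\in J,\,k\in K}x_{j,k}\ \vee\bigwedge_{j\in J,\,k\in K}x_{k,j}\Big).$$
The node $C_I$ mentions only pairs inside $I$, so the circuit is decomposable. By induction, $C_I$ accepts exactly the orders on $I$ that $\mathcal P$ parses. The root is $C_V$. ∎

### 2.4 Cyclic Orders and Cells

Let $U=V\cup\{\infty\}$. We view a linear order on $V$ as a cyclic order on $U$, with $\infty$ between the last and the first candidate. An *arc* is a nonempty proper subset of $U$ whose elements are cyclically consecutive. The complement of an arc is an arc. A *common arc* of a set $S$ of cyclic orders is an arc of every member of $S$.

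A *cell* of $S$ is a partition $\mathcal B$ of $U$ into $r\ge3$ common arcs, called *blocks*. Each member of $S$ induces a cyclic order on the blocks. A *diagonal* of $\mathcal B$ is a common arc of $S$ that is a union of at least $2$ and at most $r-2$ blocks. A cell with three blocks is a *triangle*. A cell with at least four blocks and no diagonal is a *core* of $S$.

The members of $S$ cannot all induce the same cyclic order on a core, because two neighbouring blocks would then form a diagonal.

*Cutting* a cell along a diagonal $X$ gives two cells with fewer blocks. One is obtained by merging the blocks inside $X$, and the other by merging the blocks outside $X$. Hence every cell of $S$ can be cut, repeatedly, into triangles and cores of $S$.

For a single order $\pi$, a triangle $\{J,K,L\}$ with $\infty\in L$ is the same thing as a split $\{J,K\}$. Cutting the cell of singletons into triangles triangulates a polygon whose sides are the elements of $U$. The splits of these triangles form a parse tree of $\pi$.

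### 2.5 Rectangles and Products

A *rectangle* is a set $M\times N=\{\alpha\cup\nu:\alpha\in M,\ \nu\in N\}$, where $M$ and $N$ are nonempty sets of assignments to complementary sets of variables.

A *product* is a family of cyclic orders on a finite set, indexed by $M\times N$, in which the orientation of each triple depends only on the first index or only on the second. A triple is *$M$-free* if its orientation changes with the first index, and *$N$-free* if it changes with the second. Shrinking $M$ or $N$, or deleting elements from all the orders, again gives a product.

**Observation 3.** *A rectangle that consists of linear orders is a product of cyclic orders on $U$.*

*Proof.* The orientation of $\{\infty,a,b\}$ is given by a single variable. For $a,b,c\in V$, the sum $x_{a,b}+x_{b,c}+x_{c,a}$ equals $2$ or $1$, according to the orientation of the triple. On the rectangle this sum has the form $f(\alpha)+f'(\nu)$ with $f$ and $f'$ integer-valued. If neither were constant, two values of the sum would differ by at least $2$. ∎

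## 3 The Result

Our main result is the following.

**Theorem 4.** *Let $C$ be a satisfiable DNNF circuit of size $s$ whose models are all linear orders on $V$. There is a set $D_0\subseteq\mathsf{Mod}(C)$ of size $O(n^2s)$ such that the splits of the orders in $D_0$ parse every model of $C$. Consequently, every domain $D$ satisfies*
$$\Omega\big(\mathsf{split}(D)/n^5\big)\ \le\ \mathsf{dnnf}(D)\ \le\ O\big(n^2\,\mathsf{split}(D)\big).$$

The proof rests on two lemmas about products. They show that the cores belonging to a subcircuit do not depend on the context in which it is used.

**Lemma 5.** *Let $M\times N$ be a product and let $\nu\in N$. Let $X$ be a common arc of $M\times\{\nu\}$, and let $z$ be an element outside $X$. Let $G$ be the graph on $X$ in which $a$ and $b$ are adjacent if $\{z,a,b\}$ is $M$-free. Then every connected component of $G$ is a common arc of $M\times N$.*

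*Proof.* Open all the cyclic orders at $z$, to get linear orders on the other elements. Call a pair $ab$ *free* if $\{z,a,b\}$ is $M$-free. The relative order of a free pair depends only on the first index and takes both values. The relative order of any other pair does not depend on the first index.

Let $K$ be a component, let $ab$ be an edge in $K$, and let $y\notin K\cup\{z\}$. We show that $y$ is never between $a$ and $b$.

Suppose first that neither $ya$ nor $yb$ is free. If $y$ were between $a$ and $b$ in some order, we could change the first index so as to reverse $ab$. This would leave $ya$ and $yb$ unchanged, contradicting transitivity.

Suppose next that one of $ya$ and $yb$ is free. Then $y\notin X$, since otherwise $y$ would belong to $K$. Throughout $M\times\{\nu\}$ the set $X$ is an interval, so $y$ compares with $a$ as it does with $b$. Hence both pairs are free. Their relative orders depend only on the first index, so they agree throughout $M\times N$.

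Since $K$ is connected, in each order $y$ precedes all of $K$ or follows all of $K$. Thus $K$ is always an interval. ∎

**Lemma 6.** *Let $M\times N$ be a product on $U$ and let $\nu\in N$.*

*(a) Every core of $M\times\{\nu\}$ is a core of $M\times N$.*

*(b) Let $\mathcal B$ be a core of $M\times N$, and suppose that some triple meeting three different blocks is $M$-free. Then $\mathcal B$ is a core of $M\times\{\nu\}$.*

*The same statements hold with the two factors exchanged.*

*Proof.* (a) Let $\mathcal B$ be a core of $M\times\{\nu\}$ with $r$ blocks. It suffices to show that each block $B$ is a common arc of $M\times N$, since enlarging the set of orders cannot create a diagonal.

Choose one representative from each block, and let $z$ represent $B$. Restrict $M\times\{\nu\}$ to the representatives. Apply Lemma 5 to this product, with $X$ the set of all representatives other than $z$. As $\mathcal B$ has no diagonal, each component has size $1$ or $r-1$. If all had size $1$, the cyclic order of the blocks would be constant, which is impossible for a core. So the graph on these $r-1$ representatives is connected.

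Now consider the graph of Lemma 5 for the full product, the same $z$, and $X=U\setminus B$. For $a,b\in X$ in different blocks, the orientation of $\{z,a,b\}$ on $M\times\{\nu\}$ is that of the corresponding representatives. So each edge between representatives gives all the edges between their two blocks, and the graph on $U\setminus B$ is connected. By Lemma 5, $U\setminus B$ is a common arc of $M\times N$, and therefore so is $B$.

(b) Let $T$ be the $M$-free triple, and restrict the product to a set of $r$ representatives of the blocks that contains $T$. Suppose that $M\times\{\nu\}$ has a common arc $X$ with $2\le|X|\le r-2$. Passing to the complement if necessary, assume that $|X\cap T|\ge2$.

If $|X\cap T|=2$, let $z$ be the third element of $T$. If $T\subseteq X$, let $z$ be any representative outside $X$. In the second case, the orientation of $T$ is determined by the three triples that consist of $z$ and two elements of $T$, so one of these is $M$-free.

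In both cases the graph of Lemma 5 has an edge. The component of that edge is a common arc of $M\times N$ with between $2$ and $r-2$ representatives. The union of their blocks is a diagonal of $\mathcal B$, a contradiction. ∎

With these lemmas we can follow a core down through the circuit.

*Proof of Theorem 4.* **Preparing the circuit.** Two variables that share a candidate cannot both be missing from $C$, since they could then be set to form a cycle. So at most $n/2$ variables are missing, and $n^2=O(s)$.

Introduce one node $x\vee\neg x$ for each variable. By conjoining these nodes where needed, we may assume that all children of an $\vee$-node have the same variables and that the root mentions every variable. We may also assume that every $\wedge$-node has two children. After these changes, the number of edges leaving $\vee$-nodes is still $O(s)$.

For a node $g$, let $M_g$ be the set of assignments to $\mathsf{Var}(g)$ that satisfy $g$. Let $N_g$ be the set of assignments $\nu$ to the remaining variables such that $\alpha\cup\nu\in\mathsf{Mod}(C)$ for every $\alpha\in M_g$. When both sets are nonempty, $M_g\times N_g$ is a product by Observation 3.

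**Choosing $D_0$.** Put one arbitrary model into $D_0$. For each node $h$ with $M_h\ne\emptyset$, fix some $\alpha_h\in M_h$. Now consider each edge from an $\vee$-node $g$ to such a node $h$, and each pair of distinct elements $u,v\in U$. If $u$ and $v$ are cyclically consecutive in some order of $\{\alpha_h\}\times N_g$, put one such order into $D_0$. Then $D_0\subseteq\mathsf{Mod}(C)$ and $|D_0|=O(n^2s)$.

Call a triangle *known* if it is a cell of some order in $D_0$. Call a cell of an order $\pi$ *resolved for $\pi$* if it can be cut, along arcs of $\pi$, into known triangles.

**Claim.** For every node $g$, every $\alpha\in M_g$ and every $\nu\in N_g$, each core of $M_g\times\{\nu\}$ is resolved for $\pi=\alpha\cup\nu$.

We use induction from the leaves. At a leaf, $M_g$ has at most one element, so there is no core. For any other node $g$, let $\mathcal B$ be a core of $M_g\times\{\nu\}$.

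*Case 1: $g=h_1\wedge h_2$.* Write $\alpha=\alpha_1\cup\alpha_2$ with $\alpha_i\in M_{h_i}$. With $\nu$ fixed, $M_g\times\{\nu\}$ is a product with factors $M_{h_1}$ and $M_{h_2}$. The cyclic order of the blocks is not constant, so some triple meeting three blocks is free for one of the factors, say $M_{h_1}$. By Lemma 6(b), $\mathcal B$ is a core of $M_{h_1}\times\{\alpha_2\cup\nu\}$. Since $\alpha_2\cup\nu\in N_{h_1}$, the induction hypothesis applies.

*Case 2: $g$ is an $\vee$-node.* Choose a child $h$ with $\alpha\in M_h$. We have $M_h\subseteq M_g$ and $\nu\in N_h$. So $\mathcal B$ is a cell of $M_h\times\{\nu\}$, and we can cut it into triangles and cores of that set. The cores are resolved for $\pi$ by induction. It remains to show that each of the triangles is known.

Let $\rho=\alpha_h\cup\nu$. The three parts of such a triangle are unions of blocks of $\mathcal B$, and they are arcs of $\rho$. Choose $u$ and $v$ that are consecutive in $\rho$ and lie in different blocks of $\mathcal B$. By construction, $D_0$ contains an order $\rho'=\alpha_h\cup\nu'$, with $\nu'\in N_g$, in which $u$ and $v$ are also consecutive.

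By Lemma 6(a), $\mathcal B$ is a core of $M_g\times\{\nu,\nu'\}$. In particular, its blocks are arcs of $\rho'$. Suppose that $\rho$ and $\rho'$ induced different cyclic orders on the blocks. Then some triple meeting three blocks would be $\{\nu,\nu'\}$-free. By Lemma 6(b) with the factors exchanged, $\mathcal B$ would be a core of $\{\rho,\rho'\}$. This is impossible, because the blocks of $u$ and $v$ are neighbours in both orders and so form a diagonal.

Hence $\rho$ and $\rho'$ induce the same cyclic order on $\mathcal B$. Each of our triangles is therefore a cell of $\rho'$, and is known. This proves the claim.

**Conclusion.** Let $\pi$ be a model. Cut the cell of singletons into triangles and cores of $\mathsf{Mod}(C)$. The triangles are cells of every model, so they are known. The cores are resolved for $\pi$ by the claim at the root. We obtain a parse tree of $\pi$ in which every split belongs to an order in $D_0$.

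The orders in $D_0$ have $O(n^5s)$ splits in total, which gives the lower bound on $\mathsf{dnnf}(D)$. The upper bound is Observation 2. ∎

A nearly optimal cover can also be found efficiently, in one pass over the domain. Optimizing over trees assembled from a collected family of sets is a familiar idea in phylogenetics [5]. Here Theorem 4 gives it a guarantee against all DNNF circuits.

**Proposition 7.** *Given a domain $D$ as a list, one can compute a cover of $D$ of size $O(n^{10}\,\mathsf{dnnf}(D))$ in time polynomial in $n$ and $|D|$.*

*Proof.* Start with $\mathcal P=\emptyset$ and read the orders one at a time. If $\mathcal P$ does not parse the current order, add all splits of that order to $\mathcal P$. The test takes polynomial time, by dynamic programming over the intervals of the order. At the end, output the circuit of Observation 2.

Let $\mathcal P^*$ be a smallest set that parses $D$. When an order causes an update, its parse tree over $\mathcal P^*$ contains a split outside $\mathcal P$, and the update adds that split. So there are at most $|\mathcal P^*|$ updates, and $|\mathcal P|=O(n^3\,\mathsf{split}(D))$. Theorem 4 gives the bound. ∎

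## 4 Consequences

### 4.1 Domains Defined by Their Prefixes

By Theorem 4, lower bounds reduce to counting splits. The next lemma does the counting. It adapts the choice of a balanced node in a parse tree, as used for grammars in [10, 11].

A *questioning strategy* asks, for a hidden set $A\subseteq V$, whether each candidate belongs to $A$. Every candidate is asked once, and the next candidate is determined by the earlier answers. Let $\pi_A$ list the members of $A$ in the order in which they were asked, followed by the other candidates in the order in which they were asked.

**Lemma 8.** *Fix a questioning strategy and a family $\mathcal A$ of sets. If a domain $D$ contains $\pi_A$ for every $A\in\mathcal A$, then $\mathsf{dnnf}(D)=\Omega(|\mathcal A|/n^8)$.*

*Proof.* Give the $i$-th candidate asked the *slot* $i$ if it belongs to $A$, and the slot $n+i$ otherwise. Then $\pi_A$ lists the candidates by slot. A *window* is a set of $n$ cyclically consecutive slots modulo $2n$. Each window contains exactly one of $i$ and $n+i$. Call a set of candidates *narrow* if its slots lie in a window.

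If an interval of $\pi_A$ is not narrow, its first and last slots differ by at least $n$, so its complement is narrow. Take any parse tree of $\pi_A$. Start at the root, and move to a child that is not narrow for as long as there is one. Singletons are narrow, so we stop at an internal node. Its split $\{J,K\}$ has the property that $J$, $K$ and $V\setminus(J\cup K)$ are all narrow.

This split, together with a window for each of the three sets, determines $A$. Indeed, suppose that the first $i-1$ answers are known. The strategy names the $i$-th candidate. The window of the set containing that candidate shows whether its slot is $i$ or $n+i$, which is the next answer.

There are $(2n)^3$ choices of windows, so $\mathsf{split}(D)\ge|\mathcal A|/(2n)^3$. Now apply Theorem 4. ∎

For a family $\mathcal F\subseteq2^V$ that contains $\emptyset$ and $V$, let $D_{\mathcal F}$ be the set of orders all of whose prefixes lie in $\mathcal F$. The family is an *antimatroid* if it is closed under union, and every nonempty member has an element whose removal leaves a member.

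**Theorem 9.** *For every antimatroid $\mathcal F$, the domain $D_{\mathcal F}$ is expressed by a DNNF circuit of size $O(n^2|\mathcal F|)$, and every cover of it has size $\Omega(|\mathcal F|/n^8)$.*

*Proof.* For the upper bound we restrict the circuit of [13, Proposition 6] to $\mathcal F$. Let $C_V=\top$. For each other $S\in\mathcal F$, let
$$C_S=\bigvee_{v\notin S,\ S\cup\{v\}\in\mathcal F}\Big(C_{S\cup\{v\}}\wedge\bigwedge_{u\notin S\cup\{v\}}x_{v,u}\Big).$$
Then $C_\emptyset$ expresses $D_{\mathcal F}$. This part does not need $\mathcal F$ to be an antimatroid.

For the lower bound we use the following property. If $Y\subsetneq A$ are members of $\mathcal F$, then $Y\cup\{v\}\in\mathcal F$ for some $v\in A\setminus Y$. To see this, build $A$ one element at a time within $\mathcal F$, let $v$ be the first element outside $Y$, and use closure under union.

Number the candidates and define a strategy as follows. Let $Q$ be the set of candidates asked so far, and let $Y\subseteq Q$ be those with a positive answer. Ask the least $v\notin Q$ with $Y\cup\{v\}\in\mathcal F$. If there is none, ask the least $v\notin Q$ with $Q\cup\{v\}\in\mathcal F$.

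Let the hidden set be $A\in\mathcal F$. We check that $Y$ and $Q$ always belong to $\mathcal F$. Under the first rule this follows from closure under union. By the property above, the second rule is used only when $Y=A$, and it always finds a candidate when $Q\ne V$. The answer is then negative, so $Y$ does not change.

Every prefix of $\pi_A$ is one of the sets $Y$ or one of the sets $A\cup Q$. Hence $\pi_A\in D_{\mathcal F}$, and Lemma 8 applies with $\mathcal A=\mathcal F$. ∎

An order is *single-peaked on a graph* $H$ with vertex set $V$ if each nonempty prefix induces a connected subgraph. Paths, trees and cycles give familiar domain restrictions [9].

**Corollary 10.** *Up to a factor $n^{O(1)}$ with an absolute exponent, the least size of a DNNF circuit that expresses, or covers,*

1. *all linear orders is $2^n$;*
2. *the linear extensions of a partial order $P$ is the number of ideals (downward closed sets) of $P$;*
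3. *the orders that are single-peaked on a connected graph $H$ is the number of connected vertex sets of $H$.*

*Proof.* The ideals of $P$ form an antimatroid, and the first item is the case of an antichain. For the third item, the upper bound is the circuit in Theorem 9. For the lower bound, choose a vertex $t$ that lies in at least a $1/n$ fraction of the nonempty connected sets. The connected sets containing $t$, together with $\emptyset$, form an antimatroid. All its orders are single-peaked on $H$. ∎

These lower bounds also hold for $(\min,+)$ circuits with inputs $w_{u,v}$ that compute $\min_{\pi\in D}\sum_{u\prec_\pi v}w_{u,v}$ for all nonnegative weights. The polynomial $\sum_{\pi\in D}\prod_{u\prec_\pi v}w_{u,v}$ is multilinear and homogeneous. So such a circuit yields a monotone arithmetic circuit, of no larger size, with exactly these monomials [15, 16].

In that arithmetic circuit, the two factors of a product cannot involve the same pair of candidates, since some output monomial would then have degree two in that pair. Replacing $w_{u,v}$ by $x_{u,v}$, sums by $\vee$ and products by $\wedge$ therefore gives a DNNF circuit that expresses $D$.

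### 4.2 Top-$k$ Orders

The function $\mathsf{lin\text{-}top}_{n,k}$ of [13] has a separate variable $y_{i,j}$ for each ordered pair of distinct candidates in $[n]$. Its models are the rankings in which $k$ candidates are linearly ordered and all the others are tied below them. The variable $y_{i,j}$ is true if $i$ is strictly above $j$. De Haan asked whether this function has DNNF circuits of size $f(k)\cdot n^{o(k)}$. It does not.

**Theorem 11.** *Let $1\le k<n$ and $m=\sum_{i\le k}\binom ni$. The smallest DNNF circuit for $\mathsf{lin\text{-}top}_{n,k}$ has size between $\Omega(m/n^8)$ and $O(n^2m)$.*

*Proof.* The circuit of [13, Proposition 8] has size $O(n^2m)$.

For the lower bound, take any DNNF circuit for the function. Existentially quantify all $y_{i,j}$ with $i<j$. In a DNNF circuit this is done by replacing their literals with $\top$ [6]. Rename each remaining variable $y_{j,i}$ as $x_{j,i}$.

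This breaks all ties in favour of the smaller candidate. The new circuit therefore expresses the linear orders whose last $n-k$ candidates are increasing. For the strategy that asks $1,\dots,n$ in turn, these include $\pi_A$ for every $A$ with $|A|\le k$. Apply Lemma 8. ∎

### 4.3 Classes of Orders Along an Axis

Now let $V=[n]$, and regard its natural order as an axis. A *pattern* of an order is its restriction to a subset of the candidates, renumbered increasingly. A *class* $\mathcal C$ is a set of orders that contains all patterns of its members. We write $\mathcal C_n$ for its orders on $[n]$. A class is *finitely based* if it is defined by forbidding finitely many patterns.

To *clone* a candidate is to replace it by two candidates that are adjacent both on the axis and in the order. There are two ways to do this. A class is *closed under cloning* if, for each member and each candidate, at least one of the two ways stays in the class. Examples are the single-peaked orders and the orders with no decreasing subsequence of length three.

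A *change point* of a split $\{J,K\}$ is an $i<n$ such that $i$ and $i+1$ lie in different ones of the three parts $J$, $K$ and $[n]\setminus(J\cup K)$. The *width* of an order is the least $w$ for which it has a parse tree in which every split has at most $w$ change points. The width of a class is the supremum of the widths of its members. This is a variant of the grid-width of permutations [23], with the tree required to consist of intervals.

**Theorem 12.** *Let $\mathcal C$ be a nonempty class that is closed under cloning. The implied constants below may depend on $\mathcal C$.*

*(a) If $\mathcal C$ has finite width $w$, then $\mathsf{dnnf}(\mathcal C_n)$ lies between $\Omega(n^{w-11})$ and $O(n^{w+2})$. If $\mathcal C$ is also finitely based, then $\mathcal C_n$ is expressed by a DNNF circuit of size $O(n^{w+2})$.*

*(b) If $\mathcal C$ has infinite width, then $\mathsf{dnnf}(\mathcal C_n)=n^{\omega(1)}$.*

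*Proof.* **Upper bounds.** There are $O(n^w)$ splits with at most $w$ change points, and they parse $\mathcal C_n$. Observation 2 gives the cover.

Suppose that the forbidden patterns have length at most $b$. Each side or union $I$ of one of these splits consists of at most $w+1$ maximal runs of consecutive integers. Define the *type* of an order on $I$ to be the following information: for each pattern of length at most $b$, the ways in which its occurrences assign the entries of the pattern to runs of $I$. The number of types is bounded in terms of $b$ and $w$.

The type of a concatenation of an order on $J$ and an order on $K$ is determined by $J$, $K$ and the two types. This is because the position on the axis of an entry in $J$ relative to an entry in $K$ is determined by their runs.

In Observation 2, replace $C_I$ by one node for each type. Use one conjunction for each split, each of its two directions, and each pair of types for its sides. At the root, take the disjunction over the types that contain no forbidden pattern. This circuit expresses $\mathcal C_n$, and its size has grown by only a constant factor.

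**Lower bounds.** Fix $\pi\in\mathcal C_q$ of width $w\geq6$. We show that $\mathsf{split}(\mathcal C_n)=\Omega(n^{w-6})$, with a constant depending on $q$. By Theorem 4 this gives the lower bound in (a), which is trivial for $w<6$, and it also gives (b).

Take any sequence $t$ of integers $0=t_0<t_1<\dots<t_q=n$, and let $B_i=\{t_{i-1}+1,\dots,t_i\}$. Then $\mathcal C_n$ contains an order $\pi_t$ in which the $B_i$ are intervals, arranged according to $\pi$, and each is increasing or decreasing. To obtain it, clone each candidate of $\pi$ into $n^2$ copies. By the Erdős–Szekeres theorem, we can then keep a monotone subsequence of the required length from each group.

Restrict any parse tree of $\pi_t$ to one representative of each $B_i$. This gives a parse tree of $\pi$, which has a split with at least $w$ change points. Let $\{J,K\}$ be the split of $\pi_t$ from which it came.

The three parts of $\{J,K\}$ arise by cutting $\pi_t$ in three places. So at most three of the $B_i$ meet more than one part. It follows that at least $w-6$ of the numbers $t_1,\dots,t_{q-1}$ are change points of $\{J,K\}$. Since the $B_i$ are monotone, $\{J,K\}$ has at most $q+2$ change points altogether.

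A fixed split can therefore play this role for only $O(n^{q-1-(w-6)})$ sequences $t$. There are $\binom{n-1}{q-1}$ sequences, so $\Omega(n^{w-6})$ different splits are needed. ∎

## 5 Conclusion & Future Research

For covering a set of linear orders in the pairwise encoding, arbitrary DNNF circuits save at most a factor $n^{O(1)}$ over dynamic programming on subsets of candidates. For antimatroid domains and top-$k$ orders, this determines the size of exact representations up to the same kind of factor. We have not tried to optimize the exponents of $n$.

Three questions remain open.

- Can every cover be replaced by a *deterministic* cover of polynomially related size? The circuit in Theorem 9 is deterministic, but the circuit in Observation 2 need not be.
- Does an analogue of Theorem 4 hold for extended formulations of polytopes that lie between the convex hull of $D$ and the linear ordering polytope?
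- Is there an equally explicit criterion for polynomial size when the assumption of closure under cloning is dropped from Theorem 12?
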